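# The Price of Near Alignment in Dynamic Supervised Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic supervised principal component analysis (DSPCA) classifies after projecting onto the leading eigenvectors of a kernel-smoothed total covariance matrix. When the covariance has $k$ spikes, $k+1$ population eigenvectors lose no information. We ask what the sample eigenvectors lose when the mean difference comes close to the span of the spikes, and we determine the order of the loss. For twice differentiable models with class separation of constant order, the worst-case excess risk of optimally tuned DSPCA is of order $(p/n)^{2/5}$ with $k+1$ to $2k+2$ components. It is of order $(p/n)^{4/9}$ from $2k+3$ components up to a fixed fraction of $p$. The minimax rate is $(p/n)^{4/5}$. No choice of the supervision weight closes this gap, but appending the estimated mean difference to the projection does.

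## 1 Introduction

Linear Discriminant Analysis (LDA) in many dimensions is usually preceded by regularization or dimension reduction. When the class distributions change with an index variable, this step must be carried out locally. Jiang et al. (2020) combined kernel smoothing with a sparse linear programming rule, and Bao and Liu (2022) obtained excess risk bounds for a spline estimator of the discriminant direction. Ouyang et al. (2024) replaced sparsity by a spiked covariance structure. Building on the static methods of Hao et al. (2015) and Niu et al. (2015), their Dynamic Supervised Principal Component Analysis (DSPCA) projects the data onto the top $K$ eigenvectors of an estimate of $\Sigma(u)+\rho\,\delta(u)\delta(u)^\top$. Here $\Sigma(u)$ is the within-class covariance and $\delta(u)$ is the mean difference.

Ouyang et al. (2024) bound the error of the estimated subspace under their Assumption 5, which keeps $\delta(u)$ at a fixed angle from the span of the spikes. They regard this condition as inessential, because a mean difference inside that span only strengthens the spikes. This reasoning covers exact alignment. A moving mean difference that enters the span, however, must pass through all small angles on the way. What happens to the classifier there, and can tuning $\rho$ and $K$ protect it?

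The closest earlier results leave this question open. Bing and Wegkamp (2023) proved that a principal component classifier is minimax up to logarithms in a static factor model, where the mean difference lies exactly in the loading space. Vogelstein et al. (2021) proposed Linear Optimal Low-rank projection (LOL), which joins the mean difference to the leading within-class eigenvectors, and compared it favorably with PCA. Reiß and Wahl (2020) described a transition between slow and fast rates for the reconstruction error of PCA. Our risk profile has the shape of theirs, with one important difference: their slow rate applies to every estimator, whereas ours is caused by the method.

We give four results. First, we bound the information lost by the population projection for an arbitrary covariance, with the best possible constant. Second, we find the order of the excess risk of DSPCA as a function of the distance from alignment. The lower bound holds in every model of our class, simultaneously for all $\rho$, and for any classifier applied after the projection. Third, we derive the exact worst-case rates, with no logarithmic factors. Finally, we show that one additional projection direction restores the minimax rate. To our knowledge, no matching excess risk bounds were previously available for DSPCA or its static predecessor.

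Section 2 recalls discriminant analysis on a subspace. Section 3 describes the procedure and states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_\Sigma^2=x^\top\Sigma x$. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order, and $e_1,\dots,e_p$ is the standard basis. For a matrix $L$, we write $L^+$ for its pseudoinverse, $P_L$ for the projector onto its column space, and $P_L^\perp=I-P_L$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k$, $M$ and the kernel introduced below.

## 2 Discriminant Analysis After Projection

### 2.1 Linear Discriminant Analysis on a Subspace

Let $Y$ be uniform on $\{1,2\}$ and let $X\mid Y=j\sim\mathcal N(\mu^{(j)},\Sigma)$. Put
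$$\delta=\mu^{(1)}-\mu^{(2)},\qquad \mu=\tfrac12(\mu^{(1)}+\mu^{(2)}),\qquad \beta=\Sigma^{-1}\delta,\qquad D=\delta^\top\beta .$$
The Bayes error is $\Phi(-\sqrt D/2)$. The excess risk $\mathcal E(\psi)$ of a rule $\psi$ is its error probability minus this value.

For a subspace $V$ with orthonormal basis $R$, let $\beta_V=R(R^\top\Sigma R)^{-1}R^\top\delta$ and $D(V)=\delta^\top\beta_V$. The best rule based on $R^\top X$ has error $\Phi(-\sqrt{D(V)}/2)$. Since $\beta_V$ is the $\Sigma$-orthogonal projection of $\beta$ onto $V$, the information lost is
$$\ell(V):=D-D(V)=\|\beta-\beta_V\|_\Sigma^2=\min_{x\in V}\|\beta-x\|_\Sigma^2. \tag{1}$$

### 2.2 Supervised Principal Component Analysis

Supervised PCA uses the span $V_{\rho,K}$ of the top $K$ eigenvectors of
$$\Sigma^{tot}_\rho=\Sigma+\rho\,\delta\delta^\top .$$
We resolve ties by fixing an ordered eigenbasis, so these spaces increase with $K$. If all but the $k$ largest eigenvalues of $\Sigma$ are equal, then $\ell(V_{\rho,k+1})=0$ for every $\rho>0$ (Hao et al., 2015; Niu et al., 2015).

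## 3 Risk of Dynamic Supervised Principal Component Analysis

### 3.1 Dynamic Discriminant Analysis

Let $U\in[0,1]$ be independent of $Y$, and suppose that
$$X\mid(Y=j,U=u)\sim\mathcal N(\mu^{(j)}(u),\Sigma(u)).$$
We observe independent copies $(x_i,u_i,y_i)$, $1\le i\le n$, of which $n_j$ belong to class $j$. We classify at an interior point $u\in[1/4,3/4]$. Parameters written without an argument, as well as $\ell$ and $\mathcal E=\mathcal E_u$, refer to this point.

### 3.2 Parameter Estimation and Implementation

Let $\mathcal K$ be a bounded symmetric density vanishing outside $[-1,1]$. For $0<h\le1/4$, put $\mathcal K_h(t)=h^{-1}\mathcal K(t/h)$. DSPCA (Ouyang et al., 2024, Algorithm 1) has three steps.

1. Compute the mean $\hat\mu^{(j)}$ and covariance $\hat\Sigma^{(j)}$ of class $j$, with weights that are proportional to $\mathcal K_h(u_i-u)$ and sum to one. Form $\hat\delta$, $\hat\mu$ and $\hat\Sigma=\sum_j(n_j/n)\hat\Sigma^{(j)}$.
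2. Let $\hat V_{\rho,K}$ be spanned by the top $K$ eigenvectors of $\hat\Sigma+\rho\,\hat\delta\hat\delta^\top$.
3. With $V=\hat V_{\rho,K}$, assign $x$ to class 1 exactly when $\hat\beta_V^\top(x-\hat\mu)>0$. Here $\hat\beta_V$ is $\beta_V$ computed from $(\hat\Sigma,\hat\delta)$.

We denote this rule by $\hat\psi_{\rho,K}$. If a step is undefined, the rule returns class 1. The local ratio of dimension to sample size is
$$\gamma=\frac{p}{nh}.$$

### 3.3 Tuning

In practice, $(\rho,K)$ is chosen from a grid by cross-validation. We allow any method of choice. A *tuning procedure* consists of a nonrandom bandwidth $h$, a nonrandom grid $\mathfrak R\subset(0,\infty)$, and a map from the whole training sample to a pair
$$(\hat\rho,\hat K)\in\mathfrak R\times\{1,\dots,K_{\max}\}.$$
The grid may have up to $\exp(c_1p)$ points, where $c_1$ is the constant in Theorem 3.

### 3.4 Theoretical Results

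We begin with a population result that needs no spiked structure.

**Theorem 1.** *Let $\Sigma$ be positive definite and $1\le K\le p$. Then $D(V_{\rho,K})$ is nondecreasing in $\rho>0$, and*
$$\frac{1+\rho D(V_{\rho,K})}{1+\rho D}\ge\frac{\lambda_p(\Sigma)}{\lambda_K(\Sigma)},\qquad\text{that is,}\qquad \ell(V_{\rho,K})\le\Big(1-\frac{\lambda_p(\Sigma)}{\lambda_K(\Sigma)}\Big)\Big(D+\frac1\rho\Big). \tag{2}$$
*For $2\le K<p$, every $\rho>0$ and every value of $\lambda_p/\lambda_K$, the first bound is best possible.*

The lossless property in Section 2.2 is the case $\lambda_K=\lambda_p$. Away from that case, the loss can be linear in the spread of the trailing eigenvalues. Sampling spreads them by about $\sqrt\gamma$, which suggests a risk of order $\sqrt\gamma$ rather than $\gamma$.

To make this precise, fix an integer $k\ge1$ and a number $M\ge4$. Let $\mathcal M$ be the class of models satisfying the following conditions.

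**Assumption 1.** The density $f_U$ of $U$ is $M$-Lipschitz on $[0,1]$, and $M^{-1}\le f_U\le M$.

**Assumption 2.** For every $u$, $\Sigma(u)=L(u)L(u)^\top+\sigma(u)^2I$, where $L(u)$ is $p\times k$, $L(u)^\top L(u)\succeq M^{-1}I$, and $M^{-1}\le\sigma(u)\le M$.

**Assumption 3.** The functions $\mu^{(1)},\mu^{(2)},L,\sigma$ have continuous first and second derivatives of norm at most $M$.

**Assumption 4.** For every $u$, $M^{-1}\le D(u)\le M$.

The spikes may be arbitrarily strong. Assumption 4 keeps the Bayes error away from $0$ and $1/2$. We call a model *static* if the four functions in Assumption 3 are constant. There is no angle condition, and we measure the distance from alignment by
$$b=b(u)=\|P_{L(u)}^\perp\delta(u)\|/\sigma(u).$$
Thus $b^2$ is the part of $D$ that lies outside the spikes. For bounded spikes, $b$ has the order of the sine of the angle between $\delta$ and their span.

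**Theorem 2.** *There is a constant $c_0\in(0,1)$ with the following property. Consider any model in $\mathcal M$, and suppose that $\gamma\le c_0$. Unless the model is static, suppose also that $h^2\le c_0\sqrt\gamma$.*

*(a) For every value of $b$,*
$$\mathrm E\sup_{\rho\ge1/M,\;K\ge k+1}\mathcal E(\hat\psi_{\rho,K})\lesssim\gamma+\min\{b^2,\gamma/b^2\}.$$

*(b) If $\sqrt\gamma/c_0\le b\le c_0$, then with probability at least $1/2$,*
$$\ell(\hat V_{\rho,K})\gtrsim\min\{b^2,\gamma/b^2\}\qquad\text{for all }\rho>0\text{ and }1\le K\le c_0p .$$
*On this event, the same lower bound holds for the excess risk of every rule that sees the test point only through its projection onto $\hat V_{\rho,K}$.*

The two bounds match throughout the range of (b), and outside that range the risk is $O(\gamma)$. Exact alignment and a fixed angle are therefore both harmless. Between them, at $b\asymp\gamma^{1/4}$, the risk rises to order $\sqrt\gamma$. Part (b) also covers the variant of DSPCA that uses a quadratic rule in the last step.

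The cause is visible in the population. Identity (S.2) below implies that, for every $\rho$,
$$\lambda_{k+1}(\Sigma_\rho^{tot})/\sigma^2-1\le b^2/(D-b^2).$$
Adding $\rho\,\delta\delta^\top$ to $\Sigma$ thus turns two strong, nearly parallel signals into one strong eigenvalue and one weak one. The weak one is lost in the noise when $b^2$ is small compared with $\sqrt\gamma$. This is the scale of the spectral transition of Baik et al. (2005) and Paul (2007).

In a dynamic model, this behavior does not require parameters chosen to depend on $n$. One crossing of the span is enough.

**Corollary 1.** *In the setting of Theorem 2, suppose that $M^{-1}|u-u_0|\le b(u)\le M|u-u_0|$ for all $u$ and some $u_0\in[1/4,3/4]$. If $\gamma$ is sufficiently small, then every choice of $\hat\rho\ge1/M$ and $k+1\le\hat K\le c_0p$, possibly depending on the data and on $u$, satisfies*
$$\int_{1/4}^{3/4}\mathrm E\,\mathcal E_u(\hat\psi_{\hat\rho,\hat K})\,du\asymp\gamma^{3/4}.$$

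An example is $\Sigma=I+e_1e_1^\top$ with $\mu^{(1)}(u)=-\mu^{(2)}(u)=\{e_1+(u-1/2)e_2\}/2$.

Our main result also optimizes over the bandwidth.

**Theorem 3.** *There is a constant $c_1>0$ such that, for $p\le n$ and $1\le K_{\max}\le c_1p$,*
$$\inf_{\text{tuning procedures}}\ \sup_{\mathcal M}\ \mathrm E\,\mathcal E(\hat\psi_{\hat\rho,\hat K})\asymp
\begin{cases}
1,& K_{\max}\le k,\\
(p/n)^{2/5},& k+1\le K_{\max}\le2k+2,\\
(p/n)^{4/9},& K_{\max}\ge 2k+3.
\end{cases}$$
*The second rate is attained by $\rho=1$, $K=k+1$ and $h=(p/n)^{1/5}/4$. The third is attained by $\rho=1$, $K=2k+3$ and $h=(p/n)^{1/9}/4$.*

The threshold $2k+3$ comes from smoothing. Within a window, the motion of the $k$ loading vectors and the two means creates up to $k+2$ spurious spikes of size $h^2$. Together with the $k$ true spikes, they can occupy $2k+2$ places ahead of the weak direction.

### 3.5 Extension to a Minimax Optimal Projection

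The weak direction is, up to scale, the difference between $\hat\delta$ and a vector that is estimated well. It can therefore be recovered without being detected as an eigenvector. Let
$$\hat V^+_{\rho,K}=\hat V_{\rho,K}+\operatorname{span}(\hat\delta),$$
and let $\hat\psi^+_{\rho,K}$ be the rule obtained by using this space in the last step of the algorithm.

**Theorem 4.** *Let $\mathcal T$ consist of the pair $(0,k)$ and all $(\rho,K)$ with $0\le\rho\le M$ and $k+1\le K\le p$. Then*
$$\sup_{\mathcal M}\mathrm E\sup_{(\rho,K)\in\mathcal T}\mathcal E(\hat\psi^+_{\rho,K})\lesssim\gamma+h^4 .$$
*If $1/c_1\le p\le n$, every classifier $\hat\psi$ satisfies $\sup_{\mathcal M}\mathrm E\,\mathcal E(\hat\psi)\gtrsim(p/n)^{4/5}$. Hence $\hat\psi^+_{\rho,K}$ attains the minimax rate when $h=(p/n)^{1/5}/4$.*

The idea of appending the mean difference is due to Vogelstein et al. (2021), and $\hat V^+_{0,k}$ is a kernel-smoothed version of their LOL projection. Theorems 3 and 4 separate the two constructions in rate. With the same $k+1$ dimensions, the worst-case risk of DSPCA has the order of the square root of that of smoothed LOL.

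## 4 Conclusion

The angle between the mean difference and the spikes determines the classification rate of DSPCA. Near alignment causes a polynomial loss that no supervision weight removes. Additional components recover part of it, and appending $\hat\delta$ recovers all of it.

Our results concern equal priors, interior index values, compactly supported kernels and one nonrandom bandwidth. They do not address diverging class separation, which is what permits $p\gg n$ in Corollary 1 of Ouyang et al. (2024). Some upper limit on $K_{\max}$ is needed in Theorem 3, because $K=p$ performs no reduction and is covered by Theorem 4. We have not treated the range $c_1p<K_{\max}<p$.

# Supplementary Material

We establish Lemmas S.1–S.7 and then prove the results of Section 3. Dividing the data by $\sigma(u)$ changes none of the subspaces or risks. In arguments about $\mathcal M$ we may therefore take $\sigma(u)=1$ at the target point, which affects only the constants. Then $\Sigma\succeq I$.

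The first three lemmas use standard arguments.

**Lemma S.1.** *Suppose that $M^{-1}\le D\le M$. Let $\psi$ assign $x$ to class 1 exactly when $v^\top(x-m)>0$, and put $z=\Sigma^{-1/2}(m-\mu)$.*

*(a) $\mathcal E(\psi)\lesssim\|v-\beta\|_\Sigma^2+\|z\|^2$.*

*(b) If $\|z\|\le1$, then $\mathcal E(\psi)\gtrsim\{\beta^\top(m-\mu)\}^2$.*

*(c) Any rule based on the projection onto $V$ has excess risk at least $c\,\ell(V)$.*

**Proof.** If $v=0$, the error is $1/2$, and (a) and (b) are immediate. Otherwise let $w$ and $w_*$ be the unit vectors along $\Sigma^{1/2}v$ and $\Sigma^{1/2}\beta$. Put $s_*=\sqrt D/2$, $s=s_*(1-\|w-w_*\|^2/2)$ and $t=w^\top z$. The error equals $\{\Phi(-s+t)+\Phi(-s-t)\}/2$, so
$$\mathcal E(\psi)=\{\Phi(-s)-\Phi(-s_*)\}+\frac12\int_0^{|t|}\{\varphi(s-x)-\varphi(s+x)\}\,dx .$$
The first term has order $\|w-w_*\|^2$, and the second is $O(t^2)$. Since $\|w-w_*\|\le2\|v-\beta\|_\Sigma/\sqrt D$, (a) follows.

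For (b), if $s\le s_*/2$, the error is at least $\Phi(-s_*/2)$, so $\mathcal E(\psi)\gtrsim1$. If $s>s_*/2$, the integral is at least $ct^2$, and we use $|w_*^\top z|\le|t|+\|w-w_*\|$. Part (c) follows from the two Bayes errors in Section 2.1. ∎

**Lemma S.2.** *Let $(\omega_i,\zeta_i)$ be independent pairs, with $\zeta_i$ of dimension at most $2p$. Suppose that $0\le\omega_i\le C/(nh)$ and $\sum_i\mathrm E\omega_i\le C$. Suppose also that $\mathrm E[(x^\top\zeta_i)^{2m}\mid\omega_i]\le m!\,C^m$ for all unit vectors $x$ and all $m\ge1$. If $\gamma\le1$, then $G=\sum_i\omega_i\zeta_i\zeta_i^\top$ satisfies $\mathrm E\|G-\mathrm EG\|^2\lesssim\gamma$.*

**Proof.** For a unit vector $x$, we have $\sum_i\mathrm E\{\omega_i(x^\top\zeta_i)^2\}^m\le m!\,C^m(nh)^{1-m}$. Bernstein's inequality gives
$$\mathrm P(|x^\top(G-\mathrm EG)x|>t)\le2\exp\{-c\,nh\min(t,t^2)\}.$$
The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. There is such a net with at most $9^{2p}$ points (Vershynin, 2018, Chapter 4). Take a union bound and integrate the tail. ∎

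The moment condition holds for mixtures of Gaussian vectors whose means and covariances are bounded in norm.

Let $\tilde U$ have density proportional to $\mathcal K_h(\cdot-u)f_U(\cdot)$, and define the smoothed parameters
$$\bar\mu^{(j)}=\mathrm E\mu^{(j)}(\tilde U),\qquad\bar\Sigma=\mathrm E\Sigma(\tilde U)+\frac12\sum_j\operatorname{Cov}\mu^{(j)}(\tilde U).$$
The stochastic error is
$$\epsilon_0=\|\Sigma^{-1/2}(\hat\Sigma-\bar\Sigma)\Sigma^{-1/2}\|+\sum_j\|\Sigma^{-1/2}(\hat\mu^{(j)}-\bar\mu^{(j)})\| .$$
The total error $\epsilon_1$ is the same expression with the bars removed. Both are set to $\infty$ if the estimates are undefined.

**Lemma S.3.** *(a) $\mathrm E\min(\epsilon_0^2,1)\lesssim\gamma$.*

*(b) $\|\Sigma^{-1/2}(\bar\Sigma-\Sigma)\Sigma^{-1/2}\|\lesssim h^2$ and $\epsilon_1\le\epsilon_0+Ch^2$. In a static model, $\epsilon_1=\epsilon_0$.*

*(c) If $p\ge2k+3$, then $\lambda_{2k+3}(\bar\Sigma)/\lambda_p(\bar\Sigma)\le1+Ch^4$.*

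**Proof.** Since $\|\Sigma^{-1/2}L\|\le1$, Assumptions 2–4 show that the maps
$$u'\mapsto\Sigma^{-1/2}\Sigma(u')\Sigma^{-1/2},\qquad u'\mapsto\Sigma^{-1/2}(\mu^{(j)}(u')-\mu)$$
are bounded, together with their first two derivatives.

For (a), we may assume $\gamma\le1$. Apply Lemma S.2 with $\zeta_i=(1,\Sigma^{-1/2}(x_i-\mu))$ and $\omega_i=n^{-1}\mathcal K_h(u_i-u)1\{y_i=j\}$, and call the resulting matrix $G_j$. The mean $\mathrm EG_j$ is bounded, and its upper left entry is at least $1/(2M)$. The whitened estimates are therefore Lipschitz functions of $(G_1,G_2,n_1/n)$ on a ball of constant radius around $(\mathrm EG_1,\mathrm EG_2,1/2)$. At the center, these functions give the whitened smoothed parameters. Since $\mathrm E(n_1/n-1/2)^2\le\gamma$, (a) follows.

Symmetry of $\mathcal K$ and Assumption 1 give $|\mathrm E(\tilde U-u)|\lesssim h^2$. Taylor's theorem then gives (b).

For (c), we have $\bar\Sigma\succeq\mathrm E\sigma(\tilde U)^2I$. Let $x$ be a unit vector orthogonal to the columns of $L(u)$ and $L'(u)$, and to the derivatives of both means at $u$. Then $x^\top\bar\Sigma x\le\mathrm E\sigma(\tilde U)^2+Ch^4$. These are at most $2k+2$ linear constraints, so the min–max principle applies. ∎

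If $\epsilon_1\le1/2$, then $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ and $\|\hat\Sigma^{-1}\hat\delta-\beta\|_\Sigma\lesssim\epsilon_1$. Let $\hat\ell$ denote (1) computed from $(\hat\Sigma,\hat\delta)$. By (1) and Lemma S.1(a), the rule $\hat\psi_V$ fitted on any subspace $V$ then satisfies
$$\mathcal E(\hat\psi_V)\lesssim\hat\ell(V)+\epsilon_1^2\lesssim\ell(V)+\epsilon_1^2. \tag{S.1}$$

The next two lemmas are deterministic. Write
$$\delta=La_0+r_0,\qquad r_0=P_L^\perp\delta,\qquad F=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I .$$
Then $\|r_0\|=b$ and $D-b^2=a_0^\top L^\top L(I+L^\top L)^{-1}a_0$. Consequently, $D-b^2\le\|a_0\|^2\lesssim1$.

**Lemma S.4.** *If $\epsilon_1\le\epsilon\le c$, then*
$$\hat\Sigma=I+\tilde L\tilde L^\top+N,\qquad\hat\delta=\tilde La+r,\qquad\tilde L^\top r=0,$$
*where $\tilde L$ is $p\times k$ of rank $k$, $\|\tilde L^+\|\lesssim1$ and $\|N\|\le2\epsilon$. Moreover,*
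$$\|P_{\tilde L}-P_L\|+\|a-a_0\|+\|r-r_0\|\lesssim\epsilon,\qquad\|P_L^\perp(N-F)P_L^\perp\|\lesssim\epsilon^2 .$$

**Proof.** After a rotation of $\mathbb R^k$, we may write $L=Q\Lambda^{1/2}$ with $Q^\top Q=I$ and $\Lambda$ diagonal. Then $\Sigma^{1/2}=LQ^\top+J$, where
$$J=Q\{(\Lambda+I)^{1/2}-\Lambda^{1/2}\}Q^\top+P_L^\perp,\qquad\|J\|\le1 .$$
Put $F_1=Q^\top FQ$, $Z=JFQ(I+F_1)^{-1}$ and $\tilde L=(L+Z)(I+F_1)^{1/2}$. Expanding $\hat\Sigma=\Sigma+\Sigma^{1/2}F\Sigma^{1/2}$ gives
$$N=JFJ-Z(I+F_1)Z^\top .$$
Since $\|Z\|\le2\epsilon$ and $P_L^\perp J=P_L^\perp$, both claims about $N$ follow. The smallest singular value of $L+Z$ is bounded below. This bounds $\tilde L^+$ and gives
$$\|P_{\tilde L}-P_L\|=\|P_L^\perp Z(L+Z)^+\|\lesssim\epsilon .$$

Finally, $\hat\delta=\delta+\Sigma^{1/2}g$ with $\|g\|\le\epsilon$. Hence $\hat\delta=\tilde La_1+r_0+O(\epsilon)$, where
$$a_1=(I+F_1)^{-1/2}(a_0+Q^\top g)=a_0+O(\epsilon).$$
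Apply $\tilde L^+$ and $P_{\tilde L}^\perp$ to this expression for $\hat\delta$, and use $\|P_{\tilde L}r_0\|\lesssim\epsilon$. ∎

For given $\rho\ge0$ and $K$, let $P$ be the projector onto the *discarded* space $\hat V_{\rho,K}^\perp$. Define
$$B=\tilde L\tilde L^\top+\rho\,\hat\delta\hat\delta^\top,\qquad A=B+N,\qquad\tau=\frac{\rho}{1+\rho\|a\|^2},\qquad H=\tilde L+\tau ra^\top .$$
The estimated total covariance is $I+A$, so $P$ commutes with $A$. Direct expansion shows that
$$B=H(I+\rho aa^\top)H^\top+\tau rr^\top,\qquad\tau\|a\|^2\le1. \tag{S.2}$$
If $r\ne0$, put $\hat e=r/\|r\|$ and $v=\hat e-\tau\|r\|(\tilde L^+)^\top a$. Then $H^\top v=0$ and $r^\top v=\|r\|$, so
$$Bv=\tau\|r\|^2\hat e,\qquad v^\top Bv=\tau\|r\|^2. \tag{S.3}$$

**Lemma S.5.** *In the setting of Lemma S.4, let $\xi=\epsilon+\|PA\|$. Then $\xi\le3\epsilon$ if $K\ge k+1$, and $\xi\le3\epsilon+\tau\|r\|^2$ if $K=k$. Whenever $\xi\le1$, we have $\|PH\|\lesssim\xi$ and*
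$$c\|Pr\|-C\xi\le\ell(\hat V_{\rho,K})^{1/2}\le C\|Pr\|+C\xi,\qquad\ell(\hat V^+_{\rho,K})^{1/2}\le C(1+\rho)\xi .$$
*The constants do not depend on $\rho$ or $K$.*

**Proof.** The bounds on $\xi$ follow from (S.2), $\|N\|\le2\epsilon$ and Weyl's inequality. By (S.2),
$$H=B(\tilde L^+)^\top(I+\rho aa^\top)^{-1}.$$
Since $\|PB\|\le2\xi$, we obtain $\|PH\|\lesssim\xi$.

Let $\tilde\beta=(I+\tilde L\tilde L^\top)^{-1}\hat\delta$. Because $I+\tilde L\tilde L^\top=\hat\Sigma-N$, we have $\|\tilde\beta-\beta\|_\Sigma\lesssim\epsilon$. With $\alpha=(I+\tilde L^\top\tilde L)^{-1}a$,
$$\tilde\beta=\tilde L\alpha+r=H\alpha+(1-\tau a^\top\alpha)r .$$
The last coefficient lies in $[c,1]$, since $\tau\|a\|^2\le1$ and $\tilde L^\top\tilde L\succeq cI$. The lower bound now follows from $\ell(\hat V_{\rho,K})^{1/2}\ge\|P\beta\|$.

Every $x$ in the range of $P$ satisfies
$$\|x\|_\Sigma^2\le2x^\top\hat\Sigma x\le2x^\top(I+A)x\le4\|x\|^2 .$$
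Using $(I-P)\tilde\beta$ as a candidate in (1) therefore gives the upper bound.

Finally, $r=(1+\rho\|a\|^2)(\hat\delta-Ha)$. Thus $\tilde\beta$ equals $H\alpha'$ plus a multiple of $\hat\delta$, where $\|\alpha'\|\lesssim1+\rho$. The candidate $\tilde\beta-PH\alpha'$ belongs to $\hat V^+_{\rho,K}$, which proves the last bound. ∎

When $b>0$, put $e=r_0/b$ and
$$\Pi_0=P_L^\perp-ee^\top,\qquad F_0=\Pi_0F\Pi_0,\qquad f_0=\Pi_0Fe .$$
In the next lemma and in the proof of Theorem 2(b), $o(1)$ denotes a quantity whose bound tends to zero with $c_0$, uniformly in all other variables. The other constants do not depend on $c_0$.

**Lemma S.6.** *Assume the conditions on $\gamma$ and $h$ in Theorem 2, with $c_0$ sufficiently small, $p\ge1/c_0$ and $b>0$. There are constants $c_2,C_2$ such that, with $\epsilon=C_2\sqrt\gamma$, the following hold together with probability at least $1/2$:*
$$\epsilon_1\le\epsilon,\qquad\lambda_{\lfloor c_2p\rfloor}(F_0)\ge c_2\epsilon,\qquad\|F_0f_0\|\ge c_2\epsilon^2,\qquad|f_0^\top F_0f_0|=o(1)\epsilon^3 .$$

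**Proof.** Each random bound below follows from Markov's or Chebyshev's inequality. We choose its constant so that it fails with probability at most $1/100$. There are fewer than fifty such bounds, and we work on their intersection. The first is $\epsilon_1\lesssim\sqrt\gamma$, from Lemma S.3.

*Step 1: reduction to pure noise.* Define
$$w_i=\frac{n_{y_i}}n\,\frac{\mathcal K_h(u_i-u)}{\sum_{l:y_l=y_i}\mathcal K_h(u_l-u)},\qquad s^2=\sum_iw_i^2 .$$
These weights sum to one. Since $nh\ge c_0^{-2}$, both denominators are at least $cn$, and at most $Cnh$ weights are nonzero. Together with the mean and variance of the kernel sums of $\sigma(u_i)-1$, this gives
$$\max_iw_i\lesssim\frac1{nh},\qquad s^2\asymp\frac\gamma p,\qquad\Big|\sum_iw_i\{\sigma(u_i)-1\}\Big|\lesssim h^2+\frac h{\sqrt{nh}} .$$

Condition on all $(u_i,y_i)$. Write $x_i=\mu^{(y_i)}(u_i)+L(u_i)\theta_i+\sigma(u_i)\eta_i$, with independent standard Gaussian vectors $\theta_i,\eta_i$. Then $P_L^\perp(x_i-\mu^{(y_i)})=P_L^\perp(\eta_i+h\chi_i)$, where
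$$h\chi_i=\mu^{(y_i)}(u_i)-\mu^{(y_i)}+\{L(u_i)-L\}\theta_i+\{\sigma(u_i)-1\}\eta_i .$$
For $w_i>0$, the vector $(\eta_i,\chi_i)$ is Gaussian with bounded mean and covariance. Also, $\mathrm E[h\chi_i\eta_i^\top]=\{\sigma(u_i)-1\}I$.

Centering at $\mu^{(j)}$ in place of $\hat\mu^{(j)}$ changes $P_L^\perp\hat\Sigma P_L^\perp$ by at most $\epsilon_1^2$. Put $W=\sum_iw_i(\eta_i\eta_i^\top-I)$. Lemma S.2, applied to $(\eta_i,\chi_i)$, yields
$$\|P_L^\perp(F-W)P_L^\perp\|\lesssim\gamma+h^2+h\sqrt\gamma . \tag{S.4}$$
In a static model, $\chi_i=0$ and the terms involving $h$ are absent. In either case, the bound is $o(1)\sqrt\gamma$.

*Step 2: many positive eigenvalues.* Regard $z_i=\Pi_0\eta_i$ as standard Gaussian vectors in dimension $q=p-k-1$. Put
$$W_0=\sum_iw_i(z_iz_i^\top-I),\qquad\Gamma=s^{-2}\sum_iw_i^2z_iz_i^\top .$$
Lemma S.2 gives $\|W_0\|+\|\Gamma-I\|\lesssim\sqrt\gamma$. The trace of $W_0$ has mean zero and variance $2qs^2$, so $|\operatorname{tr}W_0|\lesssim\sqrt\gamma$.

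Split the coordinates into groups of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. Given the first group, the columns of the off-diagonal block of $W_0$ are independent $\mathcal N(0,s^2\Gamma_1)$ vectors, where $\Gamma_1$ is the first diagonal block of $\Gamma$. Thus $\|W_0\|_F^2$ is at least $s^2\lambda_q(\Gamma)$ times a chi-squared variable with $\lfloor q^2/4\rfloor$ degrees of freedom. It follows that $\|W_0\|_F^2\gtrsim p\gamma$.

The positive eigenvalues of $W_0$ therefore sum to at least
$$\tfrac12\big(\|W_0\|_F^2/\|W_0\|-|\operatorname{tr}W_0|\big)\gtrsim p\sqrt\gamma .$$
Each is at most $C\sqrt\gamma$, so at least $cp$ of them exceed $c\sqrt\gamma$. By (S.4), the same holds for $F_0$ with smaller constants.

*Step 3: the vector $f_0$.* Given the $z_i$, we may write
$$\Pi_0We=\sum_iw_i(e^\top\eta_i)z_i=s\Gamma^{1/2}g$$
with $g$ standard Gaussian. Since $\|g\|\lesssim\sqrt p$, (S.4) gives $\|f_0-sg\|=o(1)\sqrt\gamma$.

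Conditionally, $\|W_0g\|^2$ has mean at least $cp\gamma$ and variance $O(p\gamma^2)$. Likewise, $g^\top W_0g$ has mean $O(\sqrt\gamma)$ and variance $O(p\gamma)$. Hence
$$\|sW_0g\|\gtrsim\gamma,\qquad s^2|g^\top W_0g|\lesssim\gamma^{3/2}/\sqrt p=o(1)\gamma^{3/2}.$$
Replacing $(W_0,sg)$ by $(F_0,f_0)$ changes these quantities by $o(1)\gamma$ and $o(1)\gamma^{3/2}$, respectively. ∎

All examples below have $U$ uniform and $\sigma\equiv1$, and we put $L_0=(e_1,\dots,e_k)$. The reduction to testing in the next proof follows the approach of Azizyan et al. (2013).

**Lemma S.7.** *Let $1/c_1\le p\le n$, with $c_1$ sufficiently small.*

*(a) Every classifier has worst-case expected excess risk at least $c(p/n)^{4/5}$.*

*(b) Suppose that a classifier is determined by all the $(u_i,y_i)$, by the $x_i$ with $|u_i-u|\le h$, and by one further statistic taking at most $p\exp(c_1p)$ values. Then its worst-case expected excess risk is at least $c\min(\gamma,1)$.*

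**Proof.** Take a $1/2$-separated set $\Omega$ of unit vectors orthogonal to $L_0$, with $\log|\Omega|\ge cp$. For $\nu\in\Omega$, let $L\equiv L_0$ and
$$\mu^{(1)}(u')=-\mu^{(2)}(u')=\{e_1+t\,g(u')\nu\}/2,$$
where $0<t\le1$, $0\le g\le1$ and $g(u)=1$. The whitened mean differences $m_\nu=e_1/\sqrt2+t\nu$ make pairwise angles of at least $ct$.

In whitened coordinates, let $S_\nu$ be the set where a given rule differs from the Bayes rule of model $\nu$. Let $\pi_\nu$ be its standard Gaussian measure. The excess risk equals
$$\exp(-\|m_\nu\|^2/8)\,\mathrm E\big[|\sinh(m_\nu^\top z/2)|\,1\{z\in S_\nu\}\big],\qquad z\sim\mathcal N(0,I).$$
This is at least $c\pi_\nu^2$, because half the mass of $S_\nu$ lies outside the slab $|m_\nu^\top z|\le c\pi_\nu$. Two different Bayes rules disagree on a set of measure at least $ct$, so $\pi_\nu+\pi_{\nu'}\ge ct$. A rule can therefore have excess risk below $ct^2$ for at most one $\nu$.

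By Fano's inequality, the worst-case risk is at least $ct^2$ whenever the mutual information between a uniform $\nu$ and the inputs of the classifier is at most $\frac14\log|\Omega|$. An observation at index $u'$ contributes at most $t^2g(u')^2/2$ to any pairwise Kullback–Leibler divergence.

For (a), let $h_*=(p/n)^{1/5}$, $t=c_3h_*^2$ and $g(u')=g_0((u'-u)/h_*)$, where $g_0$ is a fixed smooth bump on $[-1,1]$. The information is at most $nh_*t^2=c_3^2p$.

For (b), let $g\equiv1$ and $t^2=c_3\min(\gamma,1)$. The further statistic adds at most its entropy, so the information is at most $(c_3+c_1)p+\log p$.

For small $c_3$ and $c_1$, these models belong to $\mathcal M$ and both information bounds suffice. ∎

**Proof of Theorem 1.** For a $p\times K$ matrix $R$ with orthonormal columns spanning $V$,
$$\det(R^\top\Sigma_\rho^{tot}R)=\det(R^\top\Sigma R)\{1+\rho D(V)\}.$$
By eigenvalue interlacing, $V_{\rho,K}$ maximizes this determinant. Let $\rho_1<\rho_2$ and $D_i=D(V_{\rho_i,K})$. Multiplying the two optimality inequalities gives
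$$(1+\rho_1D_1)(1+\rho_2D_2)\ge(1+\rho_1D_2)(1+\rho_2D_1).$$
This reduces to $(\rho_2-\rho_1)(D_2-D_1)\ge0$, which proves monotonicity.

Let $(\theta_j,v_j)$ be the ordered eigenpairs of $\Sigma_\rho^{tot}$, and put $w_j=\rho(v_j^\top\delta)^2$. The Sherman–Morrison formula gives
$$\frac1{1+\rho D(V_{\rho,K})}=1-\sum_{j\le K}\frac{w_j}{\theta_j}=\frac1{1+\rho D}+\sum_{j>K}\frac{w_j}{\theta_j}. \tag{S.5}$$
For $0<\lambda<\lambda_p(\Sigma)$, the matrix $\Sigma_\rho^{tot}-\lambda I-\rho\,\delta\delta^\top$ is positive definite. Hence $\sum_jw_j/(\theta_j-\lambda)<1$. Interlacing also gives $\theta_j\le\lambda_K(\Sigma)$ for $j>K$. Therefore
$$\frac1{1+\rho D}=1-\sum_j\frac{w_j}{\theta_j}\ge\sum_j\frac{\lambda w_j}{\theta_j(\theta_j-\lambda)}\ge\frac{\lambda}{\lambda_K(\Sigma)-\lambda}\sum_{j>K}\frac{w_j}{\theta_j}.$$
Substituting in (S.5) and letting $\lambda\uparrow\lambda_p(\Sigma)$ proves (2).

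Equality holds when $\lambda_K=\lambda_p$. For a ratio $\lambda_K/\lambda_p=\kappa>1$, choose $1<\kappa'<\kappa<\Theta$ and set
$$\Sigma_\rho^{tot}=\operatorname{diag}(\Theta,\underbrace{\kappa,\dots,\kappa}_{K-1},\kappa',1,\dots,1),\qquad\sqrt{2\rho}\,\delta=\sqrt{\Theta-1}\,e_1+\sqrt{\kappa'-1}\,e_{K+1}.$$
On the plane spanned by $e_1$ and $e_{K+1}$, the matrix $\Sigma$ has eigenvalues $1$ and $(\Theta+\kappa')/2$. Thus $\lambda_K/\lambda_p=\kappa$ for large $\Theta$. By (S.5), the left side of the first bound in (2) tends to $1/\kappa'$ as $\Theta\to\infty$. Let $\kappa'\uparrow\kappa$. ∎

**Proof of Theorem 2.** (a) Lemma S.3 gives $\mathrm E\min(\epsilon_1^2,1)\lesssim\gamma$, so the event $\epsilon_1>c$ contributes $O(\gamma)$. On its complement, apply Lemmas S.4 and S.5 with $\epsilon=\epsilon_1$.

For $\rho\ge1/M$ we have $\tau\gtrsim1$. If $r\ne0$, then (S.3) and $\|PB\|\lesssim\epsilon$ give
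$$\tau\|r\|\,\|Pr\|=\|PBv\|\lesssim\epsilon(1+\tau\|r\|).$$
Thus $\|Pr\|\lesssim\epsilon+\min(\|r\|,\epsilon/\|r\|)$. Since $\|r-r_0\|\lesssim\epsilon$, either $\|r\|\lesssim\epsilon$ or $\|r\|\asymp b$. In both cases, Lemma S.5 and (S.1) yield
$$\mathcal E(\hat\psi_{\rho,K})\lesssim\epsilon^2+\min(b^2,\epsilon^2/b^2),$$
uniformly in $\rho$ and $K$. Taking expectations proves (a).

(b) The idea is to construct a vector on which $A$ is negative. The projection must discard part of this vector, and we show that it must then discard part of $r$.

The claim is empty unless $p\ge1/c_0$. Work on the event of Lemma S.6, with its value of $\epsilon$, and fix any $\rho>0$. The spaces are nested, so for small $c_0$ it suffices to treat $K=\lfloor c_2p\rfloor\ge k+1$. Since $A\succeq N$, Lemmas S.4 and S.6 give
$$\lambda_K(A)\ge c_2\epsilon-C\epsilon^2>0 .$$
Together with $A\succeq-2\epsilon I$, this implies
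$$x^\top Ax\ge-2\epsilon\|Px\|^2\qquad\text{for every }x. \tag{S.6}$$

Both $b$ and $\epsilon/b$ are $o(1)$. Hence $\|r\|\asymp b$ and $\|a\|\gtrsim1$, and (S.2) gives $\tau\lesssim1$ for every $\rho$. It follows that
$$\|\hat e-e\|+\|v-e\|\lesssim b+\epsilon/b. \tag{S.7}$$
Put $\Pi=P_{\tilde L}^\perp-\hat e\hat e^\top$, so that $B\Pi=0$ and $\|\Pi-\Pi_0\|=o(1)$. Define
$$N_1=\Pi N\Pi,\qquad f_1=\Pi Nv,\qquad f_2=f_1-N_1f_1/(2\epsilon).$$
Lemma S.4 and (S.7) give $\|N_1-F_0\|+\|f_1-f_0\|=o(1)\epsilon$. Using $\|N_1\|\le2\epsilon$ and then Lemma S.6, we find
$$f_2^\top Af_2=f_2^\top N_1f_2\le f_1^\top N_1f_1-\frac{\|N_1f_1\|^2}{2\epsilon}\le-c\epsilon^3 .$$
By (S.6),
$$\|Pf_2\|\gtrsim\epsilon. \tag{S.8}$$

We next bound the same quantity from above in terms of $t=\|P\hat e\|$. Since $\tilde L=H-\tau ra^\top$ and $\|PH\|\lesssim\epsilon$,
$$\|P(I-\Pi)\|\le\|P\tilde L\|\,\|\tilde L^+\|+t\lesssim\epsilon+t .$$
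Now use the identities
$$f_1=Av-Bv-(I-\Pi)Nv,\qquad N_1f_1=Af_1-(I-\Pi)Nf_1 .$$
We have $\Pi v=0$, $\|v\|\le2$ and $\|f_1\|\le4\epsilon$. Moreover, $\|PAx\|\le2\epsilon\|Px\|$ for every $x$. With (S.3), the two identities give
$$\|Pf_1\|\lesssim\epsilon(\epsilon+t)+b^2t,\qquad\|PN_1f_1\|\lesssim\epsilon\|Pf_1\|+\epsilon^2(\epsilon+t).$$
Hence $\|Pf_2\|\lesssim(\epsilon+b^2)t+\epsilon^2$. Comparison with (S.8) gives $t\gtrsim\epsilon/(\epsilon+b^2)$, and so
$$\|Pr\|\gtrsim\frac{b\epsilon}{\epsilon+b^2}\ge\frac12\min(b,\epsilon/b).$$
Since $\epsilon=o(1)\min(b,\epsilon/b)$, Lemma S.5 proves the bound on $\ell$ once $c_0$ is small enough. Neither the event nor the constants depend on $\rho$. Lemma S.1(c) gives the statement about classifiers. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 2(a) and
$$\int_0^\infty\min(t^2,\gamma/t^2)\,dt=\tfrac43\gamma^{3/4}.$$
For small $\gamma$, the points of $[1/4,3/4]$ with $\gamma^{1/4}\le|u-u_0|\le2\gamma^{1/4}$ form a set of length at least $\gamma^{1/4}$. Theorem 2(b) gives expected excess risk at least $c\sqrt\gamma$ at each of them. ∎

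**Proof of Theorem 3.** Take $c_1\le\min\{c_0,1/(2k+3)\}$, small enough for Lemma S.7. We first prove the upper bounds
$$\mathrm E\,\mathcal E(\hat\psi_{1,k+1})\lesssim\sqrt\gamma+h^2,\qquad\mathrm E\,\mathcal E(\hat\psi_{1,2k+3})\lesssim\sqrt\gamma+h^4. \tag{S.9}$$
These are trivial unless $\gamma$ and $h$ are small. By Lemma S.3, we may then restrict to the event that $\epsilon_0$ and $\epsilon_1$ are below a small constant, at a cost of $O(\gamma)$. Theorem 1 applied to $(\hat\Sigma,\hat\delta)$, together with (S.1), gives
$$\mathcal E(\hat\psi_{1,K})\lesssim\{1-\lambda_p(\hat\Sigma)/\lambda_K(\hat\Sigma)\}+\epsilon_1^2 .$$
For $K=k+1$, the term in braces is at most $2\epsilon_1$, because $(1-\epsilon_1)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon_1)\Sigma$. For $K=2k+3$, Lemma S.3(b) gives
$$(1-2\epsilon_0)\bar\Sigma\preceq\hat\Sigma\preceq(1+2\epsilon_0)\bar\Sigma,$$
so the term is $O(\epsilon_0+h^4)$ by Lemma S.3(c). Taking expectations proves (S.9).

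For the lower bounds, fix a tuning procedure and let $\mathcal R$ be its worst-case risk. For $0\le b\le1$, let $\mathcal S_b\in\mathcal M$ be the static model with $L=L_0$ and $\mu^{(1)}=-\mu^{(2)}=(e_1+be_p)/2$. Put $m_2=\int t^2\mathcal K(t)\,dt\in(0,1]$.

*Step 1: $\mathcal R\gtrsim\min(\sqrt\gamma,1)$.* If $\gamma\le c_0^4$, apply Theorem 2(b) to $\mathcal S_b$ with $b=\gamma^{1/4}$. Otherwise apply Lemma S.7(b), with $(\hat\rho,\hat K)$ as the further statistic.

*Step 2: $\mathcal R\gtrsim h^4$.* By Step 1, we may assume that $\sqrt\gamma/h^2$ is below a small constant. Add $(u'-u)^2e_1$ to both mean functions of $\mathcal S_0$. At $u$ we have $\beta=e_1/2$, and both means have smoothing bias $m_2h^2e_1$. With probability at least $1/2$, $\epsilon_0\lesssim\sqrt\gamma$. On that event,
$$\beta^\top(\hat\mu-\mu)\ge m_2h^2/4,\qquad\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le1 .$$
Lemma S.1(b) gives the claim, whichever direction is fitted.

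*Step 3: $\mathcal R\gtrsim h^2$ if $K_{\max}\le2k+2$.* Let $b=\vartheta h$, where $\vartheta$ is a small constant. Modify $\mathcal S_b$ by taking
$$L(u')=L_0+(u'-u)L_1,\qquad L_1=(e_{k+1},\dots,e_{2k}),$$
and adding $(u'-u)e_{2k+j}$ to the mean of class $j$. This model has $1/3\le D(u')\le4$ and belongs to $\mathcal M$. Its means have no smoothing bias at $u$, while
$$\bar\Sigma-I=L_0L_0^\top+m_2h^2\Big(L_1L_1^\top+\frac12\sum_{j=1}^2e_{2k+j}e_{2k+j}^\top\Big).$$

By Steps 1 and 2, we may assume that $h\le\vartheta^3$, and that $\gamma$ is small enough for $\epsilon_0\le b^2$ to hold with probability at least $1/2$. On this event, Lemma S.4 applies with $\epsilon=2h^2$. Fix any $\rho>0$. By nesting, it suffices to consider $K=2k+2$.

As in the proof of Theorem 2(b), $\tau\lesssim1$ and (S.7) holds, with $e=e_p$. The right side of (S.7) is now $O(\vartheta^2)$. Since $e^\top\bar\Sigma e=1$, we have $|e^\top Fe|\le b^2$. By (S.3) and Lemma S.4,
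$$v^\top Av\le\tau\|r\|^2+b^2+C\epsilon^2+C\epsilon\vartheta^2\le Cb^2,$$
with $C$ independent of $\vartheta$.

On the other hand, $\|\hat\Sigma-\bar\Sigma\|\le2b^2$, so $A+2b^2I\succeq\bar\Sigma-I\succeq0$. The $(2k+2)$th eigenvalue of $\bar\Sigma-I$ is $m_2h^2/2$. Therefore
$$\tfrac12m_2h^2\|(I-P)v\|^2\le v^\top(A+2b^2I)v\le C\vartheta^2h^2 .$$
For small $\vartheta$, this and (S.7) imply $\|Pr\|\ge b/2$. Since $h^2\le\vartheta^2b$, Lemma S.5 gives
$$\ell(\hat V_{\rho,K})^{1/2}\ge cb-Ch^2\gtrsim h .$$
Lemma S.1(c) proves the claim.

*Step 4: $\mathcal R\gtrsim1$ if $K_{\max}\le k$.* Use $\mathcal S_b$ with $b$ a small constant, and take $K=k$. By Step 1, we may assume that $\epsilon_1\le\epsilon:=b^2$ with probability at least $1/2$. For every $\rho$, we then have $v^\top Av\le Cb^2$ and $A+2b^2I\succeq L_0L_0^\top$. As in Step 3, $\|(I-P)v\|\le Cb$ and $\|Pr\|\ge b/2$. Lemma S.5 applies with $\xi\le Cb^2$ and gives $\ell(\hat V_{\rho,k})^{1/2}\ge cb-Cb^2$, which is a positive constant. Apply Lemma S.1(c).

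Finally, for $p\le n$,
$$\inf_{0<h\le1/4}\{\min(\sqrt\gamma,1)+h^2\}\asymp(p/n)^{2/5},\qquad\inf_{0<h\le1/4}\{\min(\sqrt\gamma,1)+h^4\}\asymp(p/n)^{4/9}.$$
The bandwidths stated in the theorem attain these orders in (S.9). ∎

**Proof of Theorem 4.** On the event $\epsilon_1\le c$, apply Lemma S.5 with $\epsilon=\epsilon_1$. Every pair in $\mathcal T$ has $\xi\le3\epsilon_1$, because $\tau=0$ when $\rho=0$. Thus $\ell(\hat V^+_{\rho,K})\lesssim\epsilon_1^2$ uniformly over $\mathcal T$. By (S.1), and since excess risks are at most one,
$$\sup_{(\rho,K)\in\mathcal T}\mathcal E(\hat\psi^+_{\rho,K})\lesssim\min(\epsilon_1^2,1).$$
Lemma S.3 bounds the expectation by $C(\gamma+h^4)$. The lower bound is Lemma S.7(a). ∎
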